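\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{xspace}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MDJR}{\texttt{MDJR}\xspace}
\newcommand{\MDEJR}{\texttt{MDEJR}\xspace}
\newcommand{\dJR}{d_{\mathrm{JR}}}
\newcommand{\dEJR}{d_{\mathrm{EJR}}}

\title{The Degree of (Extended) Justified Representation:\\ A Short Proof of Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Justified Representation (JR) and Extended Justified Representation (EJR) ask a committee to represent one voter from each cohesive group. The (E)JR degree, introduced by Tao, Zhang, and Zhou, counts the represented voters in the worst-served group, and \MDJR and \MDEJR are the problems of maximizing it. For elections with $n$ voters and $k$ seats, they proved that approximating either problem within $(k/n)^{1-\epsilon}$, or within $(1/k)^{1-\epsilon}$, is NP-hard for every fixed $\epsilon>0$.

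We prove these four statements by one short reduction from vertex cover. The candidates are the vertices of a graph, one voter approves all of them, and every other voter approves the two ends of an edge. The resulting gap is also wider: it is NP-hard to tell maximum degree $n/k$ from maximum degree $1$. It follows from the same construction that, for each fixed integer $q\ge2$, the ratio $1/q$ is optimal on elections with $n=qk$ unless $\mathrm{P}=\mathrm{NP}$. We also shorten the analysis of the known approximation algorithms, and give a single proof that both problems are W[2]-hard with parameter $k$.
\end{abstract}

\section{Introduction}
In approval-based committee voting, an instance $(N,C,\mathbf{A},k)$ consists of a set $N$ of $n$ voters, a set $C$ of candidates, a profile $\mathbf{A}=(A_i)_{i\in N}$ listing the set $A_i\subseteq C$ approved by each voter, and a positive integer $k\le|C|$. A \emph{committee} is a set $W$ of exactly $k$ candidates, whose members are called \emph{winners}.

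A basic fairness principle is that large groups of like-minded voters have a claim to seats. For $\ell\in\{1,\dots,k\}$, a group $V\subseteq N$ is \emph{$\ell$-cohesive} if it has at least $\ell n/k$ members and some $\ell$ candidates are approved by all of them. \emph{Cohesive} means $1$-cohesive. Aziz et al.~\cite{aziz17} turned the principle into two axioms.

\begin{definition}[JR and EJR~\cite{aziz17}]
A committee satisfies \emph{JR} if each cohesive group has a member who approves a winner. It satisfies \emph{EJR} if, for all $\ell$, each $\ell$-cohesive group has a member who approves at least $\ell$ winners.
\end{definition}

Both axioms can always be met in polynomial time~\cite{aziz17,aziz18}. Whether more than one member of each group can be represented depends on the instance, as the next example shows.

\begin{example}\label{eg:graph}
Let $k=5$, and let the candidates be the vertices of a graph with seven edges. For each edge, two voters approve its two ends, and one more voter approves every vertex. Then $n/k=15/5=3$, so the two voters of any edge form a cohesive group with the extra voter.

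If the graph is a three-edge star together with four isolated edges, five vertices cover all edges, and this committee represents every voter. If the star is replaced by a triangle, every committee misses an edge, and the group of that edge has only one represented member.
\end{example}

Our hardness proof carries out this example for an arbitrary graph.

\subsection{The Degree Notions}
The following definitions are due to Tao, Zhang, and Zhou~\cite{TZZ}. As in their paper, instances are assumed to contain a cohesive group.

\begin{definition}[(E)JR degree]
The \emph{JR degree} $\dJR(W)$ is the largest integer $c$ such that each cohesive group has $c$ members who approve a candidate in $W$. The \emph{EJR degree} $\dEJR(W)$ is the largest integer $c$ such that, for all $\ell$, each $\ell$-cohesive group has $c$ members who approve at least $\ell$ candidates in $W$.
\end{definition}

\begin{definition}[\MDJR and \MDEJR]
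\MDJR asks for a committee maximizing $\dJR$, and \MDEJR for one maximizing $\dEJR$. A \emph{$\rho$-approximation} returns a committee whose degree is at least $\rho$ times the maximum.
\end{definition}

Any $\lceil n/k\rceil$ members of a cohesive group again form a cohesive group. Hence every committee satisfies
\begin{equation}\label{eq:basic}
\dEJR(W)\le\dJR(W)\le\lceil n/k\rceil .
\end{equation}

\subsection{Our Technical Contributions}
Our main contribution is a simpler proof of the inapproximability theorem of~\cite[Theorems 3--6]{TZZ}.

\begin{itemize}
\item For every fixed $\epsilon>0$, we prove NP-hardness of approximation within $(k/n)^{1-\epsilon}$ and within $(1/k)^{1-\epsilon}$, for both \MDJR and \MDEJR (Theorem~\ref{thm:main}). The only outside fact used is the NP-hardness of vertex cover.
\item The proof separates degree $n/k$ from degree $1$, whereas the original proof separates $n/k$ from at most $(n/k)^{\epsilon}$. Assuming $\mathrm{P}\ne\mathrm{NP}$, this determines the best polynomial-time ratio for each fixed integer value $n/k\ge2$ (Corollary~\ref{cor:fixed}).
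\item A similar election proves the two W[2]-hardness results of~\cite[Theorems 7 and 8]{TZZ} together (Theorem~\ref{thm:W2}).
\end{itemize}

\paragraph{Comparison with the original proof.}
The argument in~\cite{TZZ} first shows that a sparse variant of SAT is NP-hard. It then builds an election with four kinds of candidates and four kinds of voters, and recovers a truth assignment from a good committee by counting seats and exchanging winners. A final padding of the formula widens the gap.

We keep two ideas from that argument: shared voters bring many blocks of identical voters up to the size $n/k$, and padding makes the shared voters a small part of each group. The rest can be dropped. Our election has one kind of candidate and two kinds of voters, and a single voter is shared. The sparsity that makes the JR and EJR degrees equal is automatic, since two vertices of a simple graph lie on at most one common edge. Nothing has to be recovered from a good committee, since every committee of degree above $1$ is already a vertex cover.

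\subsection{Further Related Work}
Treating elements as candidates and sets as ballots is a standard way to prove hardness in committee voting. Betzler, Slinko, and Uhlmann~\cite{BSU} use it to reduce hitting set to the Chamberlin--Courant and Monroe rules. For the version with vertices and edges, see for example Yang and Wang~\cite{YW}.

Several strengthenings of JR are known to be intractable. A committee has JR degree $\lceil n/k\rceil$ exactly when it satisfies semi-strong JR, and Brill et al.~\cite{brill} showed that deciding whether such a committee exists is NP-hard. Janeczko and Faliszewski~\cite{JF} proved hardness for the proportionality degree, also using elections with no $2$-cohesive group. Becker and Frank~\cite{BF} reduce from vertex cover to show that satisfying JR or EJR is NP-hard when the quota $n/k$ is multiplied by a rational constant in $(0,1)$. Ai and Tao~\cite{AT} study the complexity of strong and average JR, and Chingoma et al.~\cite{CGLM} study how well the number of fully represented groups can be approximated. These results concern exact satisfiability or objectives other than the (E)JR degree.

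\section{Inapproximability of \MDJR and \MDEJR}
Sect.~\ref{sec:alg} recalls the ratios that can be achieved in polynomial time. Sect.~\ref{sec:hard} contains the main proof, which does not depend on Sect.~\ref{sec:alg}.

\subsection{Approximation Algorithms}\label{sec:alg}
The two guarantees below are Theorems 1 and 2 of~\cite{TZZ}, and the counting arguments come from~\cite{aziz17,aziz18,TZZ}. Our only change is to bound the represented fraction of each group, which avoids a case analysis of roundings.

\emph{GreedyAV}~\cite{aziz17} runs for $k$ rounds. In each round it elects a remaining candidate with the most supporters among the voters who do not yet approve a winner. This takes polynomial time.

\begin{theorem}[\cite{TZZ}]\label{thm:greedy}
GreedyAV approximates \MDJR within $1/k$.
\end{theorem}
\begin{proof}
Let $V$ be a cohesive group in which $u$ members approve no winner. If $u>0$, a candidate approved by all of $V$ is available in every round. So the first round covers at least $|V|$ voters, each later round covers at least $u$ new voters, and at least $u$ voters stay uncovered. Thus $|V|+ku\le n\le k|V|$. This gives $|V|-u\ge|V|/k\ge\lceil n/k\rceil/k$, which also holds if $u=0$. Now apply~\eqref{eq:basic}.
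\end{proof}

The \emph{PAV-score} of $W$ is $\sum_{i\in N}\sum_{j=1}^{|A_i\cap W|}1/j$. The algorithm \emph{LS-PAV}~\cite{aziz18} starts from any committee and swaps a winner for a non-winner as long as some swap raises this score by at least a threshold, here $1/(2k^2)$. The score lies between $0$ and $nk$, so there are at most $2nk^3$ swaps.

\begin{theorem}[\cite{TZZ}]\label{thm:pav}
LS-PAV with threshold $1/(2k^2)$ approximates \MDEJR within $1/(k+1)$.
\end{theorem}
\begin{proof}
Let $W$ be the output and put $w_i=|A_i\cap W|$. Let $V$ be an $\ell$-cohesive group in which $u$ members have $w_i<\ell$. If $u>0$, all of $V$ approve some $c\notin W$. Add up the score changes of the $k$ swaps that bring in $c$. A voter $i\in V$ contributes $\frac{k-w_i}{w_i+1}=\frac{k+1}{w_i+1}-1$. Any other voter contributes at least $-1$, since she loses in at most $w_i$ swaps, and loses $1/w_i$ each time. No swap reaches the threshold, so
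\[
\frac{(k+1)u}{\ell}-n<\frac1{2k}<\frac1\ell .
\]
By integrality, $(k+1)u\le\ell n\le k|V|$. This gives $|V|-u\ge|V|/(k+1)\ge\lceil n/k\rceil/(k+1)$, which also holds if $u=0$. Now apply~\eqref{eq:basic}.
\end{proof}

In particular, each algorithm returns a committee of degree at least $1$ for its problem.

\subsection{Matching Inapproximability Results}\label{sec:hard}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. Among instances in which $n/k$ is an integer larger than $\max\{1,k^{1-\epsilon}\}$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item some committee has JR degree and EJR degree $n/k$;
\item every committee has JR degree and EJR degree at most $1$.
\end{itemize}
Moreover, for each of \MDJR and \MDEJR, approximation within $(k/n)^{1-\epsilon}$ is NP-hard, and so is approximation within $(1/k)^{1-\epsilon}$.
\end{theorem}

We reduce from the following problem, which Karp~\cite{karp} proved NP-complete.

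\begin{definition}[Vertex cover]
Given a simple graph $G$ and an integer $h$, decide whether some set of at most $h$ vertices meets every edge.
\end{definition}

As in Example~\ref{eg:graph}, each edge will get a block of voters that is one voter short of being cohesive. We add isolated edges to give $n/k$ the right value.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ have $s$ edges. We may assume that $1\le h<s$ and that $G$ has at least $h$ vertices, since the other cases are trivial. Put
\[
r=s-h,\qquad b=s^{\lceil1/\epsilon\rceil},\qquad k=rb+1 .
\]
Then $k>h$. Form a graph $H$ by adding to $G$ exactly $k-h$ disjoint edges on new vertices. It has $k+r$ edges and at least $k$ vertices. Each new edge raises the minimum size of a vertex cover by one, so $H$ has a vertex cover of size exactly $k$ if and only if $(G,h)$ is a yes instance.

The candidates are the vertices of $H$, and the committee size is $k$. For each edge of $H$, there are $b$ voters who approve exactly its two ends. One further \emph{universal} voter approves all candidates. For fixed $\epsilon$, this takes polynomial time to construct. The number of voters is
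\[
n=b(k+r)+1=k(b+1).
\]
Since $1\le r<s\le b^\epsilon<k^\epsilon$, we have
\begin{equation}\label{eq:quota}
n/k=b+1\ge k/r>k^{1-\epsilon}.
\end{equation}
Now let $W$ be any committee.

\emph{If $W$ is a vertex cover of $H$, both degrees equal $n/k$.} Every voter approves a winner, so $\dJR(W)=n/k$. As $H$ is simple, any two candidates are jointly approved by at most $b+1<2n/k$ voters. So no group is $\ell$-cohesive for $\ell\ge2$, and $\dEJR(W)=\dJR(W)$.

\emph{If $W$ misses an edge of $H$, both degrees are at most $1$.} The $b$ voters of that edge and the universal voter form a cohesive group, in which only the universal voter approves a winner.

This proves the first assertion. On a yes instance, any approximation with ratio greater than $k/n$ returns a committee of degree greater than $1$, hence a vertex cover of $H$. Checking whether its output is a vertex cover therefore decides $(G,h)$. Finally, $(k/n)^{1-\epsilon}>k/n$ because $n>k$, and $(1/k)^{1-\epsilon}>k/n$ by~\eqref{eq:quota}.
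\end{proof}

The same election can be used with blocks of constant size.

\begin{corollary}\label{cor:fixed}
Fix an integer $q\ge2$. On instances with $n=qk$, both \MDJR and \MDEJR have a polynomial-time $1/q$-approximation, and achieving any larger ratio is NP-hard.
\end{corollary}
\begin{proof}
The algorithms of Sect.~\ref{sec:alg} reach degree at least $1$, and the optimum is at most $q$. For hardness, repeat the proof of Theorem~\ref{thm:main} with $b=q-1$. The size of $b$ was used there only for the bound $n/k>k^{1-\epsilon}$, which we no longer need, and to ensure $k>h$. To ensure the latter, first add to $G$ a disjoint star with $h+1$ edges and raise the budget to $h+1$. The answer is unchanged, and the new value of $r$ is the old number of edges $s\ge h+1$. So $k=rb+1$ exceeds the new budget.
\end{proof}

\section{Parameterized Complexity of \MDJR/\MDEJR}
Tao, Zhang, and Zhou~\cite{TZZ} prove W[2]-hardness of \MDJR by adding universal voters to a covering instance. For \MDEJR they use a separate and longer construction. We observe that their first construction handles both problems once it has enough universal voters.

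\begin{theorem}\label{thm:W2}
With the committee size $k$ as the parameter, both \MDJR and \MDEJR are W[2]-hard.
\end{theorem}
\begin{proof}
The \emph{hitting set} problem gives $s\ge1$ nonempty subsets of a finite set $C$ and asks whether some $k$ elements of $C$ meet all of them. It is W[2]-complete with parameter $k$~\cite{DF}, and we may assume $2\le k\le|C|$. Take $C$ as the candidate set and $k$ as the committee size. For each subset, create one voter who approves exactly that subset, and add $(k-1)s$ universal voters. Then $n/k=s$.

If a committee misses a subset, the voter of that subset and $s-1$ universal voters form a cohesive group with only $s-1$ represented members. Both degrees are then less than $s$.

If a committee meets every subset, all members of every cohesive group approve a winner. For $\ell\ge2$, an $\ell$-cohesive group has at least $2s$ members. At least $s$ of them are universal and approve all $k\ge\ell$ winners. Both degrees then equal $s$.

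So, for either problem, an optimal committee is a hitting set whenever one of size $k$ exists. The reduction takes polynomial time and preserves $k$.
\end{proof}

\section{Conclusion and Future Work}
The inapproximability of the (E)JR degree follows directly from vertex cover, and it holds even when all voters but one approve only two candidates. One member of every cohesive group can always be represented efficiently, yet representing two is NP-hard, even under the promise that some committee represents everyone.

Corollary~\ref{cor:fixed} gives the exact threshold for each fixed integer $n/k\ge2$. In terms of $k$, a factor of about $k^\epsilon$ still separates the algorithms from Theorem~\ref{thm:main}. It would be interesting to know whether the ratios $1/k$ and $1/(k+1)$ can be improved in polynomial time by an unbounded factor, such as $\log k$.

\end{document}
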